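# Marginal Heteroscedasticity Bounds Interaction Variance: A Dimension-Free Inequality and Its Optimal Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Heteroscedasticity of a response against one covariate is often read as a sign of interaction. We prove a quantitative form of this principle. For independent covariates and any square-integrable response, the heteroscedasticities measured by absolute neighbour differences, summed over all covariates, are at most a universal constant times the interaction variance. Interactions may have any order and may involve unobserved factors that are independent of the covariates. As the individual effects tend uniformly to zero, the sharp constant is $4/3+8/(\pi\sqrt3)$. No dimension-free bound holds for the standard deviation, the mean deviation from the median, or the quadratic Wasserstein distance. A square-integrable linear quantile contrast admits such a bound exactly when its score lies in the Gaussian Sobolev space $H^1$. This characterization follows from a nonlinear Bessel inequality for conditional quantile functions, which we establish in the largest possible continuous seminorm, up to a constant. For bounded responses and known covariate laws, we also obtain a finite-sample lower confidence bound for the interaction variance, up to a discretization term.

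## 1 Introduction

When covariates are independent, their functional effects add up. The variances of the regressions $\mathbb E[Y|X_i]$ sum to at most $\mathrm{Var}(Y)$, however many covariates there are [9]. This is Bessel's inequality, and it allows pairwise scores such as the neighbour correlation coefficient $nCor$ [18] to be read as shares of one total. We ask whether nonfunctional effects, which change the spread or shape of a response, can be read in the same way.

The question comes from [1], which introduced the coefficient $nCor_{|\Delta|}$, based on absolute neighbour differences. That study derived the limit of the coefficient in a location-scale model. It also suggested, without proof, that pairwise heteroscedasticity indicates how strongly a variable interacts with others, including unknown ones. The same idea underlies the search for variance effects in genetics [15, 17, 14]. Second-moment screening also has guarantees in quadratic, index and sparse polynomial models [5, 11, 2].

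Without a model, the available tool is the Fréchet–Hoeffding coupling bound, used for treatment effect heterogeneity in [8]; see [6] for the related identification problem. It bounds the Wasserstein variation of the centred law of $Y$ given $X_i$ by the variance of all interactions involving $X_i$. Related transport indices are studied in [3]. Summed over $i$, this bound counts an interaction among $r$ covariates $r$ times. With $M$ covariates it can therefore lose a factor of $M$.

Here we show that this loss depends on how spread is measured, and we determine when it disappears.

- Theorem 1 gives a universal bound for a measure that detects every departure from additive independent noise.
- Theorem 2 shows that this measure is maximal, and identifies the admissible quantile contrasts.
- Theorem 3 gives explicit constants for absolute neighbour differences, and a converse.
- Theorem 4 gives the version for a sample.

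To our knowledge, no earlier bound of this kind is uniform in the dimension, the interaction order and the covariate laws. One step of the proof uses the entropy approach [10] to level-one inequalities for indicator functions [16]. Another uses the Gaussian logarithmic Sobolev inequality [7]. The square-root sample size in Theorem 4 has a known analogue for explained variance in linear models [12].

Sections 2 and 3 state the population and sample results. Section 4 works through examples, and Section 5 concludes. The theorems are proved in Appendices A to E.

## 2 The proposed inequality

### 2.1 Interaction variance and nonfunctional dependence

Let $X_1,\dots,X_M$ and $\Theta$ be independent, with values in arbitrary standard Borel spaces. The variable $\Theta$ collects everything unobserved. Let $Y$ be a square-integrable function of $(\mathbf X,\Theta)$, and put $f_i(X_i)=\mathbb E[Y|X_i]-\mathbb E Y$. The *interaction variance* is

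$$\mathrm{Int}(Y)=\mathbb E\Big(Y-\mathbb E[Y|\Theta]-\sum_i f_i(X_i)\Big)^2. \tag{1}$$

It is the squared distance from $Y$ to the additive functions of $X_1,\dots,X_M,\Theta$. More generally, we call a square-integrable variable $A$ an *additive response* if $A=A_0+\sum_i a_i(X_i)$ with $A_0$ independent of $\mathbf X$.

Let $\gamma$, $\Phi$ and $\varphi$ be the standard normal law, distribution function and density. Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\gamma)$. The Gaussian Sobolev space $H^1(\gamma)$ has norm

$$\|j\|_+^2=\int (j^2+j'^2)\,d\gamma=\sum_{k\ge0}(k+1)\langle j,h_k\rangle^2 .$$

We set $\|j\|_+=\infty$ for $j\notin H^1(\gamma)$.

**Definition 1.** *Let $Q_i(x,\cdot)$ be the quantile function of $Y$ given $X_i=x$, and write*

$$q_i^Y(x)=Q_i(x,\Phi(\cdot))\in L^2(\gamma),\qquad \beta_{ik}^Y=\langle q_i^Y(X_i),h_k\rangle .$$

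*The nonfunctional dependence of $Y$ on $X_i$ is*

$$\mathcal N_i=\sum_{k\ge1}\frac{\mathrm{Var}(\beta^Y_{ik})}{k+1}. \tag{2}$$

The omitted coefficient $\beta^Y_{i0}$ is $\mathbb E[Y|X_i]$. The others determine the centred conditional law. Thus $\mathcal N_i$ depends only on the law of the pair $(X_i,Y)$, and it vanishes exactly when $Y-\mathbb E[Y|X_i]$ is independent of $X_i$.

### 2.2 The population inequality and its optimality

**Theorem 1.** *There is a universal constant $C_0$ with the following property. If $X_1,\dots,X_M$ are independent, and $Y,\tilde Y$ are any square-integrable variables on the same probability space, then*

$$\sum_{i=1}^M\sum_{k\ge0}\frac{\mathrm{Var}(\beta_{ik}^Y-\beta_{ik}^{\tilde Y})}{k+1}\le C_0\,\mathrm{Var}(Y-\tilde Y). \tag{3}$$

*In particular, in the setting of Section 2.1,*

$$\sum_{i=1}^M\mathcal N_i\le C_0\,\mathrm{Int}(Y). \tag{4}$$

The terms with $k=0$ in (3) are those of Bessel's inequality. All other terms are nonlinear in the response. The next theorem shows that the Gaussian scale and the weights $1/(k+1)$ are forced, although Theorem 1 assumes nothing Gaussian.

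For $J\in L^2(0,1)$ with $\int J=0$, define the quantile contrast $D_i^J(x)=\int_0^1Q_i(x,u)J(u)\,du$. Let $K_J\in[0,\infty]$ be the least constant such that

$$\sum_i\mathrm{Var}\big(D_i^J(X_i)\big)\le K_J\,\mathrm{Int}(Y)$$

for every $M$ and every model of Section 2.1.

**Theorem 2.** *(a) Let $|\cdot|_*$ be a continuous seminorm on $L^2(\gamma)$ that vanishes on constants. Suppose that*

$$\sum_i\mathbb E\big|q_i^Y(X_i)-\mathbb Eq_i^Y(X_i)\big|_*^2\le K\,\mathrm{Int}(Y)$$

*for every $M$ and every function $Y$ of $M$ independent fair signs. Then*

$$|q|_*^2\le K\sum_{k\ge1}\frac{\langle q,h_k\rangle^2}{k+1}\qquad\text{for all }q\in L^2(\gamma).$$

*Hence, in every model, the measure defined by $|\cdot|_*$ is at most $K\mathcal N_i$.*

*(b) For every $J$ as above,*

$$\|J\circ\Phi\|_+^2\le K_J\le C_0\,\|J\circ\Phi\|_+^2. \tag{5}$$

*In particular, $K_J<\infty$ if and only if $J\circ\Phi\in H^1(\gamma)$.*

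### 2.3 Absolute neighbour differences

Let $Y^{(1)},\dots,Y^{(4)}$ be conditionally independent copies of $Y$ given $X_i$. They represent four neighbours at distance zero. Define

$$G_i(x)=\mathbb E\big[|Y^{(1)}-Y^{(2)}|\,\big|\,X_i=x\big],$$

$$H_i=\mathrm{Var}\,G_i(X_i)=\mathrm{Cov}\big(|Y^{(1)}-Y^{(2)}|,|Y^{(3)}-Y^{(4)}|\big).$$

We write $nCor_{|\Delta|}(X_i,Y)$ for the corresponding correlation, with $0/0=0$. In a location-scale model it equals the limit in Theorem 1 of [1].

The function $G_i$ is the conditional Gini mean difference. It is the contrast with $J(u)=2(2u-1)$, for which

$$\|J\circ\Phi\|_+^2=\kappa:=\frac43+\frac{8}{\pi\sqrt3}\approx2.80 .$$

We measure the largest individual effect by

$$\delta=\max_i\ \operatorname*{ess\,sup}_x\int\big|P(Y\le t\,|X_i=x)-P(Y\le t)\big|\,dt .$$

**Theorem 3.** *Let the $X_i$ be independent.*

*(a) For any square-integrable $Y$ and any additive response $A$ on the same space, $\sum_iH_i\le168\,\mathrm{Var}(Y-A)$. In particular, $\sum_iH_i\le168\,\mathrm{Int}(Y)$.*

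*(b) Along any sequence of models of Section 2.1 with $\mathrm{Var}(Y)=1$ and $\delta\to0$,*

$$\limsup\Big(\sum_iH_i-\kappa\,\mathrm{Int}(Y)\Big)\le0 .$$

*This fails for every constant smaller than $\kappa$.*

*(c) Let $f_i(X_i)$ and $g_i(X_i)$ be any centred square-integrable functions. There are models with main effects $f_i$ and with $\mathrm{Int}(Y)=\frac34\sum_i\mathbb Eg_i^2$ in which every $G_i-\mathbb EG_i$ is arbitrarily close to $g_i$ in $L^2$.*

**Remark 1.** (i) By (a) and (c), the least interaction variance needed to approximate given main effects and given centred profiles is of order $\sum_iH_i$.

(ii) Let $\rho_i^2=\mathrm{Var}(f_i)/\mathrm{Var}(Y)$, the population value of $nCor$. Cauchy–Schwarz gives $G_i^2\le\frac43\mathrm{Var}(Y|X_i)$. Hence $\mathrm{Var}|Y^{(1)}-Y^{(2)}|\ge\frac23(1-\rho_i^2)\mathrm{Var}(Y)$, and

$$\sum_{i=1}^M(1-\rho_i^2)\,nCor_{|\Delta|}(X_i,Y)\le252\,\frac{\mathrm{Int}(Y)}{\mathrm{Var}(Y)}. \tag{6}$$

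So the pairwise $nCor$ values sum to the main-effect share of the variance, while the pairwise $nCor_{|\Delta|}$ values bound the interaction share from below.

## 3 The interaction bound for a sample

### 3.1 Neighbouring observations

Assume that $|Y|\le1$ and that the law of each $X_i$ is known. We have $2N$ independent observations, with $N\ge2$.

Partition the range of $X_i$ into cells of probability at least $1/N$. Let $\tilde X_i$ be the cell label and $\pi_i$ its probability function. Two observations are neighbours in coordinate $i$ when they share a cell. For each $i$, choose centred orthonormal functions $e_{il}$ of $\tilde X_i$, and let $d$ be the total number of pairs $(i,l)$. On each half of the sample compute

$$\hat\theta_{il}=\binom N2^{-1}\sum_{s<t}|y_s-y_t|\,\frac{e_{il}(\tilde x_{si})\,\mathbf 1\{\tilde x_{si}=\tilde x_{ti}\}}{\pi_i(\tilde x_{si})}. \tag{7}$$

Its mean is $\theta_{il}=\mathbb E[e_{il}\tilde G_i]$, where $\tilde G_i$ is the Gini mean difference of $Y$ given $\tilde X_i$. Put $\Gamma=\sum_{i,l}\theta_{il}^2$.

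### 3.2 The confidence bound

**Definition 2.** *Let $\hat\Gamma$ be the Euclidean inner product of the vectors (7) from the two halves. For $\alpha\in(0,1)$, set*

$$r=\frac{56}{N}\Big(\sqrt{d/\alpha}+1/\alpha\Big),\qquad L=\frac{\hat\Gamma-r}{252}.$$

**Theorem 4.** *(a) Under the assumptions of Sections 2.1 and 3.1, let $\varepsilon^2=\sum_i\mathbb E\,\mathrm{Var}(f_i(X_i)|\tilde X_i)$. With probability at least $1-\alpha$,*

$$\frac{\Gamma-4r}{504}\le L\le\mathrm{Int}(Y)+\varepsilon^2 .$$

*(b) Let the $X_i$ be fair signs, with $e_{i1}=X_i$, so that $d=M$ and $\varepsilon=0$. Suppose $N=o(\sqrt M)$. For any lower confidence bound for $\mathrm{Int}(Y)$ of level $1-\alpha$, there are models with $|Y|\le1$ and $\Gamma\to1/(4e)$ in which the bound is positive with probability at most $\alpha+o(1)$.*

**Remark 2.** If $d=O(M)$ and $\Gamma$ is bounded away from zero, then a sufficiently large constant times $\sqrt M$ observations makes $L$ positive with probability at least $1-\alpha$. By (b), this order cannot be improved in general, even by multivariate tests.

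The term $\varepsilon^2$ involves only the main effects, so the interactions need no smoothness. It is zero when the cells are single values. For uniform covariates on $[0,1]$ and $N$ equal cells, Wirtinger's inequality gives $\varepsilon^2\le(\pi N)^{-2}\sum_i\int f_i'^2$.

## 4 Analytical studies

### 4.1 Which measures of spread add up

Theorem 2(b) settles the common quantile contrasts.

| Measure | $J(u)$ | Dimension-free bound |
|---|---|---|
| Gini mean difference | $2(2u-1)$ | yes |
| Higher L-moments | polynomials | yes |
| Normal-scores scale | $\Phi^{-1}(u)$ | yes |
| Mean deviation from the median | $\mathrm{sign}(u-\frac12)$ | no |

The last measure is the one compared across groups by the Brown–Forsythe test. It fails because functions in $H^1(\gamma)$ have no jumps. The quadratic Wasserstein distance between centred laws corresponds to $|q|_*^2=\sum_{k\ge1}\langle q,h_k\rangle^2$, and it fails by Theorem 2(a).

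The standard deviation is not a linear contrast, but it also fails. Take $Y=\Theta\prod_iX_i$ with all factors standard normal. Then $\mathrm{Int}(Y)=1$ and $\mathrm{sd}(Y|X_i)=|X_i|$, so

$$\sum_i\mathrm{Var}\big(\mathrm{sd}(Y|X_i)\big)=M(1-2/\pi).$$

For the conditional variances the sum is $2M$.

### 4.2 Scope of the bound

No reverse inequality holds for an individual model. If $X_1$ and $\Theta$ are uniform on $[0,1]$, then $Y=\cos2\pi(X_1+\Theta)$ is a pure interaction and is independent of $X_1$. Independence of the covariates cannot simply be dropped either, since repeating one covariate $M$ times multiplies the sum by $M$.

The bound also applies to interaction that no change of scale removes. Let $F_i$ be the distribution function of $Y$ given $X_i$. For a continuous increasing $\psi$, the Gini profile of $\psi(Y)$ is $2\int F_i(1-F_i)\,d\psi$, which is linear in $d\psi$. Normalize $\psi(Y)$ to have unconditional Gini mean difference one. Minimizing $\sum_iH_i$ over $\psi$ is then a convex problem that involves only pairwise laws. By Theorem 3(a), its value divided by 168 is a lower bound for $\mathrm{Int}(\psi(Y))$, for every normalized $\psi$ with $\psi(Y)\in L^2$.

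## 5 Conclusions

For independent covariates, suitably measured pairwise heteroscedasticities add up to a lower bound on the interaction variance, whatever the dimension or the interaction order. Among square-integrable quantile contrasts, the suitable ones are exactly those with a score in $H^1(\gamma)$. They include the absolute neighbour differences of [1]. We have not determined the best value of $C_0$, nor the best constant in Theorem 3(a), which lies between $\kappa$ and 168.

## Appendix A: Two lemmas

Throughout, $C$ and $c$ denote positive universal constants, and $\|\cdot\|$ is the norm of $L^2(P)$. We enlarge the probability space when needed.

A *test function* $j_i(x,z)$ is a finite sum of products $a(x)b(z)$. Here $a$ is bounded with $\mathbb Ea(X_i)=0$, and $b$ is bounded with a bounded continuous derivative. We write $J_i(u)=j_i(X_i,\Phi^{-1}(u))$, so that $\mathbb EJ_i(u)=0$ for every $u$.

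A uniform variable $V$ on $(0,1)$ is *admissible* if each $F_i(v)=P(V\le v|X_i)$ is continuous in $v$. In that case $U_i=F_i(V)$ is uniform given $X_i$. Put

$$T(V)=\sum_iJ_i(U_i),$$

which has mean zero.

**Lemma 1.** *For all test functions and all square-integrable $Y,\tilde Y$,*

$$\Big|\sum_i\mathbb E\big\langle q_i^Y(X_i)-q_i^{\tilde Y}(X_i),\,j_i(X_i,\cdot)\big\rangle\Big|\le\mathrm{sd}(Y-\tilde Y)\sup_{V\text{ admissible}}\|T(V)\|.$$

*Proof.* Let $R=Y-\tilde Y$ and $Y_s=\tilde Y+sR+\eta Z$, where $\eta>0$ and $Z$ is an independent standard normal variable. Fix $i$. Let $F^s$ and $Q^s$ be the distribution and quantile functions of $Y_s$ given $X_i$. Writing $\varphi_\eta$ for the density of $\eta Z$, we have

$$\partial_sF^s(t)=-\mathbb E[R\,\varphi_\eta(t-\tilde Y-sR)\,|\,X_i].$$

Let $\Psi(u)=\int_0^uJ_i$. Since $Q^1(u)-Q^0(u)=\int(\mathbf 1\{u\le F^0(t)\}-\mathbf 1\{u\le F^1(t)\})\,dt$, Fubini's theorem gives

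$$\int_0^1(Q^1-Q^0)J_i\,du=\int\big(\Psi(F^0(t))-\Psi(F^1(t))\big)dt=\int_0^1\mathbb E\big[R\,J_i(F^s(Y_s))\,\big|\,X_i\big]ds .$$

Let $V_s$ be the unconditional distribution function of $Y_s$, evaluated at $Y_s$. That function is continuous and strictly increasing, so $V_s$ is admissible and its $U_i$ equals $F^s(Y_s)$. Taking expectations and summing over $i$, the right side becomes $\int_0^1\mathrm{Cov}(R,T(V_s))\,ds$. Apply Cauchy–Schwarz.

Finally, adding $\eta Z$ moves each conditional quantile function by at most $\eta$ in $L^2(0,1)$, because the quantile coupling is optimal. Let $\eta\to0$. ∎

**Lemma 2.** *Let $\xi_i$ be a continuous random function on $[v_0,v_1]$ and $b_i$ a square-integrable variable, both determined by $X_i$. Suppose that $|\xi_i(v_0)|$ plus the total variation of $\xi_i$ is at most $b_i$. If $B$ is any event with $P(B)\le p\le1/2$, then*

$$\mathbb E\Big[\sup_v\Big|\sum_i(\xi_i(v)-\mathbb E\xi_i(v))\Big|^2;B\Big]\le C\log(1/p)\sum_i\big(\mathbb E[b_i^2;B]+p\,\mathbb Eb_i^2\big).$$

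*Proof.* Let $\mathbf X'$ be a copy of $\mathbf X$ independent of $(\mathbf X,B)$. Put

$$D=\sup_v\Big|\sum_i(\xi_i-\xi_i')(v)\Big|,\qquad W=\sum_i(b_i+b_i')^2 .$$

By Jensen's inequality, for any $\lambda>0$ the left side is at most

$$\mathbb E[D^2;B]\le\lambda\,\mathbb E[W;B]+\mathbb E(D^2-\lambda W)_+ .$$

The last term does not involve $B$, and exchanging $X_i$ with $X_i'$ preserves $W$. In that term we may therefore multiply the differences $\xi_i-\xi_i'$ by independent fair signs $\epsilon_i$.

Condition on $(\mathbf X,\mathbf X')$. By the variation bound, $\xi_i-\xi_i'$ is an average of step functions $a_i\mathbf 1\{\tau_i\le v\}$ with $|a_i|\le b_i+b_i'$. For fixed steps, the supremum is at most the largest absolute partial sum of the $\epsilon_ia_i$, taken in the order of the $\tau_i$.

Lévy's inequality states that $P(\max_m|S_m|>t)\le2P(|S_M|>t)$ for partial sums of independent symmetric variables [13]. Together with Hoeffding's inequality, it bounds the tail of this supremum by $4e^{-t^2/(2W)}$. Integrating the tail and using convexity to average over the steps, we obtain

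$$\mathbb E(D^2-\lambda W)_+\le8e^{-\lambda/2}\,\mathbb EW.$$

Take $\lambda=2\log(1/p)$, and note that $\mathbb E[b_i'^2;B]\le p\,\mathbb Eb_i^2$. ∎

## Appendix B: Proof of Theorem 1

Put $\mathcal E=\sum_i\mathbb E\|j_i(X_i,\cdot)\|_+^2$. We shall prove that

$$\|T(V)\|^2\le C\mathcal E\quad\text{for every admissible }V. \tag{8}$$

Test functions are dense among centred square-integrable $H^1(\gamma)$-valued functions of $X_i$. So the square root of the left side of (3) is the supremum of the left side of Lemma 1 over $\mathcal E\le1$. Thus (8) implies (3).

If $\tilde Y$ is an additive response, its conditional laws given $X_i$ are translates of one another. Then $\beta_{ik}^{\tilde Y}$ is constant for $k\ge1$, and (4) follows from (3).

The reflection $V\mapsto1-V$, $z\mapsto-z$ preserves $T$ and $\mathcal E$. To prove (8), it therefore suffices to bound $\mathbb E[T(V)^2;V\le1/2]$. For $k\ge1$, write

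$$p=p_k=2^{-k},\qquad B_k=\{p/2<V\le p\},\qquad I_k=[p/4,\,3p/2].$$

**Step 1: local energies.** Let $Z\sim\gamma$. Gross's inequality [7] states that $\mathrm{Ent}(j(Z)^2)\le2\,\mathbb Ej'(Z)^2$. The variational formula for entropy [4] then gives, for any nonnegative $\Lambda$ on the same space as $Z$,

$$\mathbb E[j(Z)^2\Lambda]\le\big(2+\log\mathbb Ee^{\Lambda}\big)\|j\|_+^2 . \tag{9}$$

Taking $\Lambda=\frac12\log(e/\Phi(Z))$ yields

$$\int_0^1J_i(u)^2\log(e/u)\,du\le C\|j_i(X_i,\cdot)\|_+^2 . \tag{10}$$

For $u\le3/4$ we have $\varphi(\Phi^{-1}(u))^2\ge c\,u^2\log(e/u)$. Hence $\int_0^{3/4}u^2J_i'(u)^2\log(e/u)\,du$ obeys the same bound.

On $I_k$ we have $p/4\le u\le3/4$ and $\log(e/u)\ge ck$. Each $u$ lies in at most three of the $I_k$. Therefore the energies $E_{ik}=\int_{I_k}(J_i^2+p^2J_i'^2)\,du$ satisfy

$$\sum_{k\ge1}k\sum_i\mathbb E E_{ik}\le C\mathcal E. \tag{11}$$

**Step 2: few coordinates change a tail probability substantially.** The ratio $F_i(v)/v$ is the density of the law of $X_i$ given $\{V\le v\}$, relative to its unconditional law. The corresponding joint density of $\mathbf X$ is at most $1/v$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. So

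$$\sum_i\mathbb E\,\omega\big(F_i(v)/v\big)\le\log(1/v), \tag{12}$$

where $\omega(t)=t\log t-t+1\ge c\min\{(t-1)^2,|t-1|\}$.

Define two events, both determined by $X_i$.

- Coordinate $i$ is *regular at level $k$* if $|F_i(v)/v-1|\le1/2$ at both $v=p$ and $v=p/2$. Call this event $\mathcal R_{ik}$.
- Coordinate $i$ is *extreme at level $k$* if $F_i(p)>\frac32\sqrt p$. Call this event $\mathcal S_{ik}$.

On $\mathcal R_{ik}$, monotonicity gives $F_i(v)\in I_k$ and $F_i(v)/v\le3$ for all $v\in[p/2,p]$. For such $v$, (12) implies

$$\sum_iP(\mathcal R_{ik}^c)\le Ck,\qquad\sum_i\mathbb E\big[(F_i(v)-v)^2;\mathcal R_{ik}\big]\le Ckp^2,\qquad\sum_iP(\mathcal S_{ik})\le Ck\sqrt p . \tag{13}$$

For fixed $k$ and $v\in[p/2,p]$, let $\xi_i(v)=\mathbf 1_{\mathcal R_{ik}}J_i(F_i(v))$ and $\mu(v)=\sum_i\mathbb E\xi_i(v)$. On $B_k$,

$$T(V)=\mu(V)+\Big(\sum_i\xi_i(V)-\mu(V)\Big)+\sum_i\mathbf 1_{\mathcal R_{ik}^c}J_i(U_i). \tag{14}$$

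We bound the three terms in turn.

**Step 3: the mean of the regular terms.** Since $\mathbb EJ_i(v)=0$,

$$\mu(v)=\sum_i\mathbb E\big[J_i(F_i(v))-J_i(v);\mathcal R_{ik}\big]-\sum_i\mathbb E\big[J_i(v);\mathcal R_{ik}^c\big].$$

Let $m_i$ be the uncentred Hardy–Littlewood maximal function of $J_i'\mathbf 1_{I_k}$. On $\mathcal R_{ik}$ we have $|J_i(F_i(v))-J_i(v)|\le|F_i(v)-v|\,m_i(v)$. By Cauchy–Schwarz and (13),

$$\mu(v)^2\le Ck\sum_i\mathbb E\big[p^2m_i(v)^2+J_i(v)^2\big].$$

The maximal operator is bounded on $L^2(\mathbb R)$, and $V$ is uniform. Hence

$$\mathbb E[\mu(V)^2;B_k]=\int_{p/2}^p\mu(v)^2\,dv\le Ck\sum_i\mathbb EE_{ik}.$$

**Step 4: the fluctuation of the regular terms.** Cauchy–Schwarz gives

$$\sup_{I_k}|J_i|+\int_{I_k}|J_i'|\le C\sqrt{E_{ik}/p}.$$

As $F_i$ is monotone, Lemma 2 applies on $[p/2,p]$ with $b_i=C\mathbf 1_{\mathcal R_{ik}}\sqrt{E_{ik}/p}$. On $\mathcal R_{ik}$ we have $P(B_k|X_i)\le F_i(p)\le3p/2$. So both $\mathbb E[b_i^2;B_k]$ and $p\,\mathbb Eb_i^2$ are at most $C\,\mathbb EE_{ik}$. It follows that

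$$\mathbb E\Big[\Big(\sum_i\xi_i(V)-\mu(V)\Big)^2;B_k\Big]\le Ck\sum_i\mathbb EE_{ik}.$$

By (11), the bounds of Steps 3 and 4 sum over $k$ to at most $C\mathcal E$.

**Step 5: the irregular terms.** Let $N_k=\sum_i\mathbf 1_{\mathcal R_{ik}^c}$. This is a sum of independent indicators, so (13) gives $\mathbb Ee^{N_k}\le e^{C_1k}$ for a universal $C_1$. Define

$$\Lambda_1=\sup_{k\ge1}\big(N_k-(C_1+1)k\big)_+,\qquad\Lambda_2=\sum_i\mathbf 1\{\mathcal S_{ik}\text{ occurs for some }k\}.$$

Then $\mathbb Ee^{\Lambda_1}\le1+\sum_ke^{-k}\le2$. Also, $\Lambda_2$ is a sum of independent indicators with mean at most $C\sum_kk2^{-k/2}$, so $\mathbb Ee^{\Lambda_2}\le C$. Changing one coordinate of $\mathbf X$ changes either variable by at most one. Consequently

$$\mathbb E[e^{\Lambda_1}|X_i]+\mathbb E[e^{\Lambda_2}|X_i]\le C\quad\text{for every }i. \tag{15}$$

On $B_k$, a coordinate that is not extreme at level $k$ has $U_i\le\frac322^{-k/2}$. For such a coordinate $k\le C\log(e/U_i)$, and so $N_k\le\Lambda_1+C\log(e/U_i)$. There are at most $\Lambda_2$ extreme coordinates.

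Split the last sum in (14) into its extreme and non-extreme coordinates, and apply Cauchy–Schwarz to each part. The square of that sum is then at most

$$2\sum_iJ_i(U_i)^2\big(\Lambda_1+\Lambda_2+C\log(e/U_i)\big).$$

This bound does not depend on $k$. Given $X_i$, the variable $\Phi^{-1}(U_i)$ is standard normal. Applying (9) conditionally on $X_i$, together with (10) and (15), shows that the bound has expectation at most $C\mathcal E$. This proves (8). ∎

## Appendix C: Proof of Theorem 2

(a) By continuity, it suffices to treat $q\in C_c^\infty(\mathbb R)$. Let $\psi'=q$, choose $\ell>\sup|q|$, and put $g(s)=\ell s+\psi(s)$, which is increasing. Take $Y=g(S)$ with $S=M^{-1/2}\sum_iX_i$.

Let $s_M(z)$ be the quantile of $S-X_i/\sqrt M$ at level $\Phi(z)$. By the central limit theorem, $s_M(z)\to z$. Since $q_i^Y(x)=g(s_M+x/\sqrt M)$,

$$\sqrt M\big(q_i^Y(x)-\mathbb Eq_i^Y(X_i)\big)=x\,\frac{g(s_M+M^{-1/2})-g(s_M-M^{-1/2})}{2M^{-1/2}}\longrightarrow x(\ell+q).$$

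The convergence is pointwise and bounded, so it holds in $L^2(\gamma)$. The left side of the assumed inequality therefore tends to $|q|_*^2$.

Put $a=\int q\,d\gamma$. Since $(\ell+a)S$ is additive,

$$\mathrm{Int}(Y)\le\mathrm{Var}(\psi(S)-aS)\longrightarrow\mathrm{Var}(\psi(Z)-aZ)=\sum_{k\ge1}\frac{\langle q,h_k\rangle^2}{k+1}.$$

The limit holds because $\psi$ is bounded and $\mathbb ES^4\le3$. The equality uses $\langle\psi',h_k\rangle=\sqrt{k+1}\,\langle\psi,h_{k+1}\rangle$. This proves (a).

(b) Let $j=J\circ\Phi$, so that $D_i^J(X_i)=\sum_{k\ge1}\langle j,h_k\rangle\beta_{ik}^Y$. Cauchy–Schwarz gives $\mathrm{Var}\,D_i^J(X_i)\le\|j\|_+^2\mathcal N_i$, and (4) gives the upper bound.

For the lower bound, apply (a) with $|q|_*=|\langle q,j\rangle|$ to $q=\sum_{k=1}^n(k+1)\langle j,h_k\rangle h_k$, and let $n\to\infty$. ∎

## Appendix D: Proof of Theorem 3

(a) Let $c_i=c_i(X_i)$ be bounded and centred, with $\sum_i\mathbb Ec_i^2=1$, and put $S=\sum_ic_i$. Use Lemma 1 with $J_i(u)=2c_i(2u-1)$. Then $T(V)=2\sum_ic_iw_i(V)$, where $w_i=F_i-(1-F_i)$.

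The mean function is

$$\mu(v)=\sum_i\mathbb E[c_iw_i(v)]=2\,\mathrm{Cov}(S,\mathbf 1\{V\le v\}).$$

Thus $\mu(v)^2\le4v(1-v)$, and $\|\mu(V)\|\le\sqrt{2/3}$.

Each $F_i$ is an average of functions $\mathbf 1\{\tau_i\le v\}$. Jensen's and Lévy's inequalities give $\|\sup_v|\sum_i\epsilon_ic_iF_i(v)|\|\le\sqrt2$, and the same holds with $1-F_i$ in place of $F_i$. Symmetrization costs a factor of two, so

$$\Big\|\sup_v\Big|\sum_ic_iw_i(v)-\mu(v)\Big|\Big\|\le4\sqrt2 .$$

Hence $\|T(V)\|^2\le4(4\sqrt2+\sqrt{2/3})^2<168$. The Gini profiles of $A$ are constant, so Lemma 1 gives $\sum_i\mathbb E[c_iG_i]\le\sqrt{168}\,\mathrm{sd}(Y-A)$. Take the supremum over the $c_i$.

(b) Let $A$ be the additive part in (1) and $R=Y-A$. Now take $c_i=G_i(X_i)-\mathbb EG_i$, $S=\sum_ic_i$ and $H=\sum_iH_i=\mathbb ES^2$. Each $G_i$ is within $2\delta$ of the unconditional Gini mean difference, so $|c_i|\le4\delta$. Primes on random variables will denote an independent copy of the whole model.

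For $W\in\{Y,A\}$, let $F$ be the distribution function of $W$, and $F_i$ its distribution function given $X_i$. Expanding $G_i^W=2\int F_i(1-F_i)\,dt$ gives

$$G_i^W=2\,\mathbb E\big[|W-W'|\,\big|\,X_i\big]-\mathbb E|W-W'|-2\int(F_i-F)^2dt .$$

By Bessel's inequality, $\sum_i\mathbb E\int(F_i-F)^2dt\le\int F(1-F)\,dt\le1$. Since $H=\sum_i\mathbb E[c_i(G_i^Y-G_i^A)]$, we obtain

$$H\le\mathbb E\big[(S+S')(|Y-Y'|-|A-A'|)\big]+16\delta . \tag{16}$$

Let $V_s$ be the randomized probability integral transform of $A+sR$, which is uniform. Almost surely,

$$|Y-Y'|-|A-A'|=\int_0^1\mathrm{sign}(V_s-V_s')(R-R')\,ds .$$

By symmetry, the expectation in (16) equals $2\int_0^1\mathbb E[RT_s]\,ds$, where

$$T_s=S(2V_s-1)+2m(V_s),\qquad m(v)=\mathbb E[S;V_s\le v].$$

Here $m'(v)=\mathbb E[S|V_s=v]$ and $m(0)=m(1)=0$. Integration by parts gives $\int_0^1(2v-1)mm'\,dv=-\int_0^1m^2\,dv$. The cross term in $\mathbb ET_s^2$ therefore cancels $4\int m^2$, and

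$$\|T_s\|=\|S(2V_s-1)\|.$$

It suffices to treat subsequences along which $H$ is bounded away from zero. Since $|c_i|\le4\delta\to0$, Lindeberg's theorem shows that $S/\sqrt H$ converges in law to $\gamma$. Its second moment is one, so it can be coupled with $Z\sim\gamma$ in such a way that $\|S/\sqrt H-Z\|\to0$.

The variable $|2V_s-1|$ is uniform. The rearrangement inequality and Gaussian integration by parts give

$$\|Z(2V_s-1)\|^2\le\mathbb E\big[Z^2(2\Phi(Z)-1)^2\big]=\frac13+\frac{2}{\pi\sqrt3}=\frac\kappa4 .$$

Therefore $H\le(\sqrt\kappa+o(1))\sqrt{H\,\mathrm{Int}(Y)}+16\delta$. As $\mathrm{Int}(Y)\le1$, the asserted limit follows.

For sharpness, the models of Appendix C have $\delta=O(M^{-1/2})$ and variances tending to a positive limit. After normalization, they rule out every constant below $\|2(2\Phi-1)\|_+^2=\kappa$.

(c) Let $\Theta$ be uniform on $[-1,1]$, and put

$$W=\sum_if_i+\tfrac32\,\Theta\sum_ig_i,\qquad Y=\sigma\Theta+W .$$

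The main effects are the $f_i$, and $\mathrm{Int}(Y)=\frac34\sum_i\mathbb Eg_i^2$. Let primes now denote a conditionally independent copy given $X_i$. As $\sigma\to\infty$,

$$G_i(X_i)-\tfrac23\sigma\longrightarrow\mathbb E[\mathrm{sign}(\Theta-\Theta')(W-W')\,|\,X_i]=2\,\mathbb E[\Theta W|X_i]=g_i(X_i).$$

The left side is dominated in absolute value by $2\,\mathbb E[|W|\,|X_i]$, so the convergence holds in $L^2$. ∎

## Appendix E: Proof of Theorem 4

(a) Apply Theorem 3(a) to the covariates $\tilde X_i$, with $A=\mathbb E[Y|\Theta]+\sum_i\mathbb E[f_i|\tilde X_i]$. Orthogonality gives $\mathrm{Var}(Y-A)=\mathrm{Int}(Y)+\varepsilon^2$. Hence

$$\Gamma\le\sum_i\mathrm{Var}\,\tilde G_i\le168\,(\mathrm{Int}(Y)+\varepsilon^2).$$

Next we bound the covariance matrix $\Sigma$ of $\hat\theta$. For a unit vector $a$, put $c_i=\sum_la_{il}e_{il}$. Then $a\cdot\hat\theta$ is a U-statistic with kernel

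$$K=|Y-Y'|\sum_i\frac{c_i(\tilde X_i)\,\mathbf 1\{\tilde X_i=\tilde X_i'\}}{\pi_i(\tilde X_i)} .$$

The terms of the sum are independent and centred. Their second moments are $\sum_xc_i(x)^2\le N\,\mathbb Ec_i^2$. Thus $\mathbb EK^2\le4N$.

With $F_i(t)=P(Y\le t|\tilde X_i)$, the first projection of the kernel is

$$K_1=\int_{-1}^1\sum_ic_i\,\big|\mathbf 1\{Y\le t\}-F_i(t)\big|\,dt .$$

The integrand equals either $\sum_ic_iF_i(t)$ or $\sum_ic_i(1-F_i(t))$. Each of these sums has variance at most one, and has mean $\pm\mathrm{Cov}(\sum_ic_i,\mathbf 1\{Y\le t\})$, which is at most $1/2$ in absolute value. So the integrand has second moment at most $5/2$, and $\mathbb EK_1^2\le10$. Hoeffding's variance formula [9] gives

$$a^\top\Sigma a\le\frac{40}N+\frac8{N-1}\le\tau:=\frac{56}N .$$

The two halves are independent, so $\mathbb E\hat\Gamma=\Gamma$ and

$$\mathrm{Var}(\hat\Gamma)=\mathrm{tr}\,\Sigma^2+2\theta^\top\Sigma\theta\le d\tau^2+2\tau\Gamma .$$

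By Chebyshev's inequality, with probability at least $1-\alpha$,

$$|\hat\Gamma-\Gamma|\le\tau\sqrt{d/\alpha}+\sqrt{2\tau\Gamma/\alpha}\le r+\Gamma/2 .$$

On this event $(\Gamma-4r)/504\le L\le\Gamma/168$, which proves (a).

(b) Let $\Theta=(\Theta_1,\Theta_2)$ consist of a fair sign and an independent uniform variable on $[0,1]$. For $s\in\{\pm1\}^M$, put

$$g_s=\sin(s\cdot\mathbf X/\sqrt M),\qquad Y=\Theta_1\mathbf 1\{\Theta_2\le(1+g_s)/2\}.$$

The null model replaces $g_s$ by zero and has $\mathrm{Int}(Y)=0$.

Under model $s$, we have $P(Y\ne0|X_i)=(1+s_iX_ib)/2$, where $b=\sin(M^{-1/2})\cos^{M-1}(M^{-1/2})$. Hence $G_i=\frac34+\frac12s_iX_ib-\frac14b^2$, and $\Gamma=Mb^2/4\to1/(4e)$.

The likelihood ratio of one observation against the null is $1+g_s(2|Y|-1)$. Suppose $M\ge2$, let $s$ and $s'$ differ in $n$ places, and put $a=\cos(2/\sqrt M)\in[0,1]$. Then

$$|\mathbb Eg_sg_{s'}|=\tfrac12|a^n-a^{M-n}|\le\tfrac12|M-2n|(1-a)\le|s\cdot s'|/M .$$

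Mix the laws of the $2N$ observations uniformly over $s$. The chi-squared divergence of the mixture from the null is at most

$$\mathbb E\exp\big(2N|s\cdot s'|/M\big)-1,$$

with $s$ and $s'$ independent and uniform. This tends to zero, because $s\cdot s'/\sqrt M$ is sub-Gaussian and $N=o(\sqrt M)$.

A valid lower bound is positive with probability at most $\alpha$ under the null. It is therefore positive with probability at most $\alpha+o(1)$ under the mixture, and hence under some model $s$. ∎
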